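# The Convergence-Rate of Q-learning under the Best Sampling Order

Claude

*Autonomous unpublished manuscript*

## Abstract

With harmonic learning rates and discount factor $\gamma>1/2$, stationary sampling limits Q-learning to the convergence rate $1/t^{1-\gamma}$. We ask whether the exponent can be raised merely by prescribing the order in which state-action pairs are sampled. For a unique optimal policy with an irreducible Markov chain, we prove that this is possible if and only if the chain is not reversible. With $n$ states the exponent can be multiplied by at most $(1+o(1))\,n/\log n$, and the directed cycle attains this bound. The order alone can even restore the rate $O(\sqrt{\log\log t/t})$. As $H=1/(1-\gamma)\to\infty$, the smallest MDPs on which it does so have $(1+o(1))H\log H$ states.

## 1 INTRODUCTION

Szepesvári (1997) bounded the error of Q-learning by $O(1/t^{R(1-\gamma)})$ for $\gamma>1/2$, when pairs are drawn independently and $R$ is the ratio of the smallest to the largest sampling probability. The bound is best at $R=1$, which suggests that one can do no better than to spread the samples evenly. Later work showed that the exponent $1-\gamma$ is a real obstacle (Even-Dar and Mansour, 2003). It is an eigenvalue of the linearized recursion, whatever the stationary sampling distribution (Devraj and Meyn, 2017; 2020). The usual remedies change the update, through a larger gain or a matrix gain (Devraj and Meyn, 2017; Wainwright, 2019).

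We leave the update alone and ask for the best sampling order. Even sampling turns out to be optimal only for reversible chains. On every other chain it pays to keep the visit counts permanently out of balance.

The idea that order matters underlies backward replay (Lin, 1992; Agarwal et al., 2021) and prioritized sweeping (Moore and Atkeson, 1993). Mathematically closest is the theory of successive relaxation, where Varga (1959a; 1959b) treated cyclic matrices and compared fixed orderings of symmetric systems. Our fast schedules are such relaxation sweeps, performed in logarithmic time. Our impossibility results cover all prescribed schedules, including aperiodic and arbitrarily unbalanced ones. To our knowledge, both the reversibility criterion and the $n/\log n$ law are new.

## 2 Q-LEARNING

Consider an MDP with states $X=\{1,\dots,n\}$, a finite action set $A$, bounded random rewards and discount factor $\gamma\in(0,1)$. A *schedule* is a deterministic sequence of pairs $(x_t,a_t)$, $t\ge0$. At time $t$ a simulator returns a successor $y_t$ and a reward $r_t$ for this pair, independently of the past. Let
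$$S_t(x,a)=1+\#\{s<t:(x_s,a_s)=(x,a)\},\qquad \alpha_t=1/S_{t+1}(x_t,a_t)\le 1/2 .$$
With $V_t(y)=\max_bQ_t(y,b)$, Q-learning changes only the sampled entry:
$$Q_{t+1}(x_t,a_t)=(1-\alpha_t)Q_t(x_t,a_t)+\alpha_t\big(r_t+\gamma V_t(y_t)\big).\tag{1}$$
The iterates have a deterministic bound, and $\sum_t\alpha_t^2<\infty$. If every pair is sampled infinitely often, then $Q_t$ tends to the optimal action-value function $Q^*$ with probability one (w.p.1) (Tsitsiklis, 1994). We write $V^*(y)=\max_bQ^*(y,b)$, and $\|\cdot\|$ for the maximum norm and its operator norm.

We assume that each state $i$ has a unique optimal action $a^*(i)$, and that the transition matrix $P$ of this policy is irreducible. The pairs $(i,a^*(i))$ are called *optimal*. Let $\pi$ be the stationary distribution of $P$. The chain is *reversible* if $\pi_iP(i,j)=\pi_jP(j,i)$ for all $i,j$.

## 3 THE MAIN RESULT

Put $L=I-\gamma P$ and $L_i=\delta_i\delta_i^\top L$, where $\delta_i$ is the $i$th unit vector. A *word* is a nonempty finite sequence $w=((i_1,h_1),\dots,(i_m,h_m))$ of letters, each consisting of a state and a positive duration. The letter $(i,h)$ stands for sampling state $i$ until its counts have grown by the factor $e^h$. Let $u_i$ be the total duration given to $i$, let $|w|=\max_iu_i$, and define
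$$M_w=e^{-h_mL_{i_m}}\cdots e^{-h_1L_{i_1}},\qquad \Lambda=\sup_w\frac{-\log\|M_w\|}{|w|}.\tag{2}$$

THEOREM 3.1 *Under the assumptions of Section 2:*

*(a) For every $0<\lambda<\min(\Lambda,1/2)$ there is a schedule such that $\|Q_t-Q^*\|=O(t^{-\lambda})$ w.p.1, for every $Q_0$. If $\Lambda>1/2$, the same holds with the rate $O(\sqrt{\log\log t/t})$.*

*(b) Fix any schedule and any $Q_0$. For all but countably many constants $b$, the run started from $Q_0+b$ satisfies, w.p.1,*
$$\limsup_{t\to\infty}t^\lambda\|Q_t-Q^*\|=\infty\quad\text{for every }\lambda>\Lambda .$$

*(c) If $P$ is reversible, then $\Lambda=1-\gamma$. Otherwise $\Lambda>1-\gamma$.*

*(d) Let $1-\gamma<\lambda<1$ and $\sigma=\lambda/(1-\gamma)$. If $\Lambda\ge\lambda$, then*
$$n\ge\frac{\gamma\,\sigma(\log\sigma-1)}{1-\lambda}.\tag{3}$$
*Conversely, if $\sigma$ exceeds an absolute constant, the directed cycle on $n$ states has $\Lambda\ge\lambda$ whenever*
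$$n\ge\frac{\sigma(\log\sigma+3\log\log\sigma)}{1-\lambda}.\tag{4}$$

Since $\gamma>1-1/\sigma$, the ratio of the bounds (3) and (4) tends to one as the speed-up $\sigma$ grows, uniformly in $\lambda$. The most favorable case is $\lambda\to0$, so the supremum of $\Lambda/(1-\gamma)$ over all discount factors and $n$-state chains is $(1+o(1))n/\log n$. Taking $\lambda\to1/2$ gives the threshold $H\log H$ of the abstract.

The proof has seven steps. Steps 1–3 connect Q-learning with $\Lambda$, and Steps 4–7 estimate $\Lambda$.

**Step 1.** We collect some facts about words. With $\ell=L(i,i)\in(0,1]$ we have $L_i^2=\ell L_i$, so
$$e^{-hL_i}=I-\frac{1-e^{-h\ell}}{\ell}L_i .$$
This matrix is nonnegative, with positive diagonal and norm at most one. The coefficient of $L_i$ lies between $1-e^{-h}$ and $h$. Hence, for $0<\alpha<1$,
$$I-\alpha L_i=e^{-hL_i}\quad\text{for some } h \text{ with }\ \alpha\le h\le-\log(1-\alpha).\tag{5}$$
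Repeating a word and applying Gelfand's formula gives $\Lambda\ge-\log\rho(M_w)/|w|$, where $\rho$ is the spectral radius.

The *flow* of $w$ is the path $v(\tau)$ from $\mathbf 1$ to $M_w\mathbf 1$ obtained by running the letters in turn. During a letter $(i,h)$ we call $i$ *active*; then $\dot v_i=-(Lv)_i$ and the other coordinates rest. Always $v>0$. Also $Lv>0$: this holds initially, the active coordinate of $Lv$ decays exponentially, and its other coordinates cannot decrease. So $v$ is nonincreasing and $v_i\ge\gamma P(i,j)v_j$ for all $i,j$. By irreducibility there is $\kappa=\kappa(P,\gamma)>0$ such that
$$\min_iv_i\ge\kappa\|v\|.\tag{6}$$
Note also that $\|M_w\|=\|M_w\mathbf 1\|$.

Given a schedule, put $G_t=I-\alpha_t\delta_i(\delta_i-\gamma\delta_{y_t})^\top$ if $(x_t,a_t)=(i,a^*(i))$, and $G_t=I$ if the pair is not optimal. These matrices are independent and nonnegative, with norm at most one. Their means $\bar G_t$ are $I-\alpha_tL_i$ and $I$, respectively.

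**Step 2.** We prove (a). Fix $0<\lambda<\Lambda$ with $\lambda\ne1/2$. Let $\varphi(t)=t^{-\lambda}$ if $\lambda<1/2$, and $\varphi(t)=\sqrt{\log\log t/t}$ otherwise. Choose $w$ with $\|M_w\|<e^{-\lambda h}$, where $h=|w|$. Appending letters cannot increase the norm, so we may assume that every $u_i$ equals $h$.

In round $k=0,1,\dots$ the schedule goes through the letters of $w$. At a letter with state $i$, it samples each action of $i$ until its count $S$ reaches $\lceil e^{kh+u}\rceil$. Here $u$ is the total duration given to $i$ up to and including this letter. Round $k$ starts at time $T_k=n|A|(\lceil e^{kh}\rceil-1)$, and all counts are of order $t$.

Let $\Phi_k=\bar G_{T_{k+1}-1}\cdots\bar G_{T_k}$. Consider the updates of the optimal pair made during a letter of duration $h'$. Both $\sum\alpha_t$ and $-\sum\log(1-\alpha_t)$ over these updates tend to $h'$ as $k\to\infty$. Thus $\Phi_k\to M_w$ by (5).

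Let $d_t(i)=(Q_t-Q^*)(i,a^*(i))$. Since $Q_t\to Q^*$, eventually $V_t-V^*=d_t$. Let $\xi_t$ be $r_t+\gamma V_t(y_t)$ minus its conditional mean given the past. For large $k$, (1) gives
$$d_{T_{k+1}}=\Phi_kd_{T_k}+\zeta_k,\qquad \zeta_k=\sum_t\alpha_t\xi_t\,\bar G_{T_{k+1}-1}\cdots\bar G_{t+1}\delta_{x_t},$$
where the sum runs over the updates of optimal pairs in round $k$. Each coordinate of $\zeta_k$ is a sum of bounded martingale differences with deterministic weights, whose squares add up to at most $ne^{-kh}$. Azuma's inequality and the Borel–Cantelli lemma give $\|\zeta_k\|=O(e^{-kh/2}\sqrt{\log k})$ w.p.1. Eventually $\|\Phi_k\|\le e^{-\lambda h}$, so iteration yields $\|d_{T_k}\|=O(\varphi(T_k))$.

For the remaining times and pairs we use the comparison process of Szepesvári (1997). Let $\hat Q_t$ start from $Q_0$ and follow (1) with $V^*$ in place of $V_t$. Apart from the initial value, its entries are averages of i.i.d. bounded variables. The law of the iterated logarithm gives $\epsilon_k:=\sup_{t\ge T_k}\|\hat Q_t-Q^*\|=O(\varphi(T_k))$. At the sampled pair, $\Delta_t=Q_t-\hat Q_t$ satisfies
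$$\Delta_{t+1}=(1-\alpha_t)\Delta_t+\alpha_t\gamma(V_t-V^*)(y_t).$$
Let $m_t$ be the maximum of $|\Delta_t|$ over optimal pairs. For large $k$ and $t\ge T_k$ we have $\|V_t-V^*\|\le m_t+\epsilon_k$. By induction, $m_t\le\max\{m_{T_k},\epsilon_k/(1-\gamma)\}$. Therefore $\|V_t-V^*\|=O(\varphi(t))$. Finally, for every pair,
$$S_t(x,a)\Delta_t(x,a)=\gamma\sum_{s<t:\,(x_s,a_s)=(x,a)}(V_s-V^*)(y_s).\tag{7}$$
The right side is $O(t\varphi(t))$, which proves (a).

**Step 3.** We prove (b). Drive all runs with the same samples. Let $E_b$ be the event that the run from $Q_0+b$ has error $O(t^{-\lambda})$ for some $\lambda>\Lambda$. It suffices to show that $E_b\cap E_{b'}$ is null whenever $b<b'$, since then only countably many $E_b$ can have positive probability.

By (1), the difference of the two runs stays strictly positive in every entry. If some pair is sampled only finitely often, the runs cannot both converge to $Q^*$. So assume that all pairs are sampled infinitely often. Let $D_t$ be the difference, restricted to the optimal pairs. On $E_b\cap E_{b'}$ both greedy policies are eventually optimal, and from then on $D_{t+1}=G_tD_t$. (Wang (2026) uses such matrix products for synchronous Q-learning.)

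We compare $D_t$ with $v_t=\bar G_{t-1}\cdots\bar G_0\mathbf 1$. By (5), $v_t$ is the endpoint of a flow with $u_i\le\log S_t(i,a^*(i))$. Hence
$$\|v_t\|\ge(t+1)^{-\Lambda}.\tag{8}$$
The sequence $v_t$ decreases to a limit $v\ge0$ with $Lv\ge0$. The learning rates of each pair have infinite sum, which forces $Lv=0$ and so $v=0$. Let $t_k$ be the first time that $\|v_t\|\le2^{-k}$. Since $v_{t+1}\ge v_t/2$, we have $\|v_{t_k}\|>2^{-k-1}$.

Put $\Gamma_k=G_{t_{k+1}-1}\cdots G_{t_k}$ and $\eta_k=2^k\|\Gamma_kv_{t_k}-v_{t_{k+1}}\|$. In the telescoping sum
$$\Gamma_kv_{t_k}-v_{t_{k+1}}=\sum_{s=t_k}^{t_{k+1}-1}\bar G_{t_{k+1}-1}\cdots\bar G_{s+1}(G_s-\bar G_s)G_{s-1}\cdots G_{t_k}v_{t_k}$$
the terms are martingale differences of norm at most $2\alpha_s2^{-k}$. So $\sum_kE\eta_k^2\le4n\sum_s\alpha_s^2<\infty$, and $\eta_k\to0$ w.p.1. By (6),
$$\Gamma_kv_{t_k}\ge(1-4\eta_k/\kappa)\,v_{t_{k+1}}.$$
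The $\Gamma_k$ are nonnegative and $D_t>0$. Iterating from a large index therefore gives $D_{t_k}\ge2^{-o(k)}v_{t_k}$ almost surely on $E_b\cap E_{b'}$. By (8), $k=O(\log t_k)$ and $\|D_{t_k}\|\ge t_k^{-\Lambda-o(1)}$. This is incompatible with $E_b\cap E_{b'}$, which proves (b).

**Step 4.** For reversible chains, the following inequality gives $\Lambda\le1-\gamma$.

LEMMA 3.2 *If $P$ is reversible, then every word satisfies*
$$\prod_i(M_w\mathbf 1)_i^{\pi_i}\ge\exp\Big(-(1-\gamma)\sum_i\pi_iu_i\Big).$$

*Proof.* Alongside the flow run a path $z$, starting from $0$, in which only the active coordinate moves, according to
$$\dot z_i=f_i,\qquad f_i=1-\gamma\big(z_i-(Pz)_i\big).$$
Let $\underline v_j=e^{-(1-\gamma)z_j}$. For the active $i$, the inequality $e^a\ge1+a$ gives
$$-(L\underline v)_i=\underline v_i\Big(-1+\gamma\sum_jP(i,j)e^{(1-\gamma)(z_i-z_j)}\Big)\ge-(1-\gamma)f_i\,\underline v_i=\dot{\underline v}_i .$$
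Thus $\frac{d}{d\tau}(v-\underline v)\ge-L_i(v-\underline v)$. As $e^{-hL_i}$ is nonnegative, $v\ge\underline v$ throughout. It remains to show that $\sum_j\pi_jz_j\le\sum_j\pi_ju_j$ at the end. Consider
$$F(z)=\sum_j\pi_jz_j+\frac\gamma4\sum_{j,k}\pi_jP(j,k)(z_j-z_k)^2 .$$
Reversibility gives $\partial F/\partial z_i=\pi_i(2-f_i)$. While $i$ is active we therefore have $\dot F=\pi_if_i(2-f_i)\le\pi_i$. At the end, $\sum_j\pi_jz_j\le F\le\sum_j\pi_ju_j$. $\square$

**Step 5.** We complete the proof of (c). The *sweep* of duration $h$ is the word $((1,h),\dots,(n,h))$. Its matrix has the usual splitting expansion
$$M(h)=I-hL+\frac{h^2}{2}\Big(L^2+\sum_{i>j}(L_iL_j-L_jL_i)\Big)+O(h^3).$$
The eigenvalue $1-\gamma$ of $L$ is simple, with left and right eigenvectors $\pi$ and $\mathbf 1$. All other eigenvalues have larger real part. For small $h$, the spectral radius of $M(h)$ therefore comes from the perturbation of this eigenvalue in the analytic family $(I-M(h))/h$. For $i\ne j$ we have $\pi^\top L_iL_j\mathbf 1=-\gamma(1-\gamma)\pi_iP(i,j)$. First-order perturbation now gives
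$$\frac{-\log\rho(M(h))}{h}=(1-\gamma)\Big(1+\frac{\gamma J}{2}h\Big)+O(h^2),\qquad J=\sum_{i>j}\big(\pi_iP(i,j)-\pi_jP(j,i)\big).\tag{9}$$
Letting $h\to0$ shows that $\Lambda\ge1-\gamma$ for every chain.

Suppose that $\pi_iP(i,j)\ne\pi_jP(j,i)$ for some $i,j$. Number the states so that these two are adjacent. Exchanging them changes $J$, so some numbering has $J\ne0$. Reversing a numbering changes the sign of $J$, so some numbering has $J>0$. Then (9) gives $\Lambda>1-\gamma$.

**Step 6.** We prove (3). The idea is that each set of states must make a certain amount of progress slowly, and that these losses add up over all scales.

Fix a word, let $Z=-\log\|M_w\|$, and suppose that $\mu=Z/|w|>1-\gamma$. Put $K=1/\mu-1$ and $g=\log(1/\gamma)$. Along the flow define
$$z_i=-\log v_i,\qquad q_i=\frac{\gamma(Pv)_i}{(Lv)_i}>0 .$$
While $i$ is active, $d\tau=(1+q_i)\,dz_i$. At the end $z_i\ge Z$, so $0<\int q_i\,dz_i\le|w|-Z=KZ$. Hence the nonincreasing functions
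$$\theta_i(\beta)=\frac1Z\int\mathbb 1\{q_i\ge\beta\}\,dz_i$$
satisfy
$$\int_0^\infty\theta_i(\beta)\,d\beta\le K,\qquad\theta_i(\beta)\le K/\beta .\tag{10}$$

LEMMA 3.3 *Let $\beta>0$ and $p=g/\log(1+1/\beta)$. If $U\subseteq X$ and $\pi(U)\ge p$, then $\sum_{i\in U}\theta_i(\beta)\ge1$.*

*Proof.* Let $c_i=1+1/\beta$ on $U$ and $c_i=1$ elsewhere. By the Perron–Frobenius theorem there are $\phi>0$ and $\rho>0$ with $\gamma c_i(P\phi)_i=\rho\phi_i$ for all $i$. Take logarithms, use $\log(P\phi)\ge P\log\phi$, and average with respect to $\pi$. This gives
$$\log\rho\ge-g+\pi(U)\log(1+1/\beta)\ge0,$$
a case of an inequality of Friedland and Karlin (1975). If $i$ minimizes $v_i/\phi_i$, then
$$1>\frac{q_i}{1+q_i}=\frac{\gamma(Pv)_i}{v_i}\ge\frac{\gamma(P\phi)_i}{\phi_i}\ge\frac1{c_i}.$$
So every minimizer belongs to $U$ and has $q_i\ge\beta$.

The function $\Psi=\max_j(z_j+\log\phi_j)$ increases only while the active state is such a minimizer, and then $d\Psi=dz_i$. Its total increase is at least $Z$, because every $z_j$ increases by at least $Z$. $\square$

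Now let $K\le\beta\le\gamma/(1-\gamma)$. This interval is nonempty because $\mu>1-\gamma$, and on it $p\le1$. Divide a circle of length one into arcs of lengths $\pi_1,\dots,\pi_n$. Place a further arc of length $p$ uniformly at random, and let $U$ be the set of states whose arcs it meets. Then $\pi(U)\ge p$, and $i\in U$ with probability at most $p+\pi_i$. Averaging Lemma 3.3 gives $\sum_i(p+\pi_i)\theta_i(\beta)\ge1$. By (10) and $\log(1+1/\beta)\ge1/(1+\beta)$,
$$\sum_i\theta_i(\beta)\ge\frac{1-K/\beta}{p}\ge\frac{1-K/\beta}{g(1+\beta)} .$$
We integrate over the interval, using (10) on the left and
$$\int_K^\infty\frac{K\,d\beta}{\beta(1+\beta)}=K\log(1+1/K)\le1$$
on the right. The result is
$$ng\Big(\frac1\mu-1\Big)\ge\log\frac{\mu}{1-\gamma}-1 .$$
The left side decreases in $\mu$ and the right side increases. By continuity, the inequality therefore holds with any $\lambda\in(1-\gamma,\Lambda]$ in place of $\mu$. Since $g\le(1-\gamma)/\gamma$, this proves (3).

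**Step 7.** Finally, let $P$ be the cycle $P(i,i-1)=1$, with indices modulo $n\ge2$. Write $R=e^{-h}$. The sweep sends a vector $\phi$ to $\phi'$, where
$$\phi'_1=R\phi_1+(1-R)\gamma\phi_n,\qquad\phi'_i=R\phi_i+(1-R)\gamma\phi'_{i-1}\quad(i\ge2).$$
Take $\phi_i=R^{\lambda i/n}$. Induction on $i$ gives $\phi'\le R^\lambda\phi$, and hence $\Lambda\ge\lambda$, provided that
$$\gamma R^{-\lambda/n}\le\frac{1-R^{1-\lambda}}{1-R}.\tag{11}$$
With equality, this is the eigenvalue relation of Varga (1959a).

We choose $h=m/(1-\lambda)$, where $m=\log\sigma+2\log\log\sigma$. The function $\psi(x)=x/(1-e^{-x})$ is at least one, and $\psi(x)-x$ is decreasing. Hence $\psi(h)\le(1+m)\psi(\lambda h)$, and
$$1-\frac{1-R^{1-\lambda}}{1-R}=\lambda e^{-m}\frac{\psi(h)}{\psi(\lambda h)}\le(1-\gamma)\epsilon,\qquad\epsilon=\frac{1+m}{\log^2\sigma}.$$
For large $\sigma$ we have $\epsilon<1$, so the right side of (11) is at least $1-(1-\gamma)\epsilon\ge\gamma^\epsilon$. Thus (11) holds if $\lambda h/n\le(1-\epsilon)g$. As $g\ge1-\gamma$, it suffices that
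$$n\ge\frac{\sigma m}{(1-\lambda)(1-\epsilon)} .$$
Since $m/(1-\epsilon)=m+1+o(1)$ as $\sigma\to\infty$, this follows from (4) for large $\sigma$. Theorem 3.1 is proved. $\square$

## 4 DISCUSSION AND CONCLUSIONS

The fast schedules are simple: go through the states in a fixed order, multiplying the counts of each by $1/R$. Here $R$ is the lower limit of the ratio of the smallest count to the largest, so it plays the role of the ratio in the bound of Szepesvári (1997). Imbalance weakens that bound, but by (9) a well-ordered imbalance improves the true exponent. On the cycle with $50$ states and $\gamma=0.9$, the choice $R=1/2500$ satisfies (11) strictly at $\lambda=1/2$. The exponent $0.1$ is then replaced by the rate $\sqrt{\log\log t/t}$.

This last rate cannot be improved if, for some pair sampled infinitely often, $r_t+\gamma V^*(y_t)$ has positive variance. Indeed, an error $o(\sqrt{\log\log t/t})$ would, by (7), contradict the law of the iterated logarithm for $\hat Q_t$ at that pair. In the presence of noise the best exponent is thus $\min(\Lambda,1/2)$.

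Some assumptions can be relaxed. By conditioning, Step 3 covers random schedules that are independent of the simulator's noise. For reducible $P$, Step 2 is unchanged, and Steps 3 and 4 apply within any recurrent class. The sweep matrix is block triangular, and as $h\to0$ a transient class $C$ contributes the exponent $1-\gamma\rho(P_C)>1-\gamma$, where $P_C$ is its block of $P$. So for $\gamma>1/2$ the exponent $1-\gamma$ can be beaten exactly when no recurrent class is reversible.

Lemma 3.2 also gives a finite-time bound that needs neither harmonic rates nor a unique optimal policy. Suppose that some optimal policy $a^*$ has an irreducible reversible chain, that the rates $\alpha_t\in(0,1)$ are deterministic, and that $Q_0\ge Q^*+1$. From $V_t(y)\ge Q_t(y,a^*(y))$ we get $Ed_{t+1}\ge\bar G_tEd_t$. Then (5) and the lemma give
$$E\|Q_t-Q^*\|\ge\prod_{s<t:\ a_s=a^*(x_s)}(1-\alpha_s)^{(1-\gamma)\pi_{x_s}} .$$

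Two questions remain open here. Our lower bounds do not cover rules that choose the next pair after inspecting earlier outcomes, as prioritized sweeping does. We also do not know whether long cycles remain the best case when the count ratio $R$ is fixed in advance.

# References

Agarwal, N., Chaudhuri, S., Jain, P., Nagaraj, D., and Netrapalli, P. (2021). Online target Q-learning with reverse experience replay: Efficiently finding the optimal policy for linear MDPs. arXiv:2110.08440.

Devraj, A. M. and Meyn, S. P. (2017). Fastest convergence for Q-learning. arXiv:1707.03770.

Devraj, A. M. and Meyn, S. P. (2020). Q-learning with uniformly bounded variance. arXiv:2002.10301.

Even-Dar, E. and Mansour, Y. (2003). Learning rates for Q-learning. *Journal of Machine Learning Research*, 5:1–25.

Friedland, S. and Karlin, S. (1975). Some inequalities for the spectral radius of non-negative matrices and applications. *Duke Mathematical Journal*, 42:459–490.

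Lin, L.-J. (1992). Self-improving reactive agents based on reinforcement learning, planning and teaching. *Machine Learning*, 8:293–321.

Moore, A. W. and Atkeson, C. G. (1993). Prioritized sweeping: Reinforcement learning with less data and less time. *Machine Learning*, 13:103–130.

Szepesvári, Cs. (1997). The asymptotic convergence-rate of Q-learning. In *Advances in Neural Information Processing Systems 10*, pages 1064–1070.

Tsitsiklis, J. N. (1994). Asynchronous stochastic approximation and Q-learning. *Machine Learning*, 16:185–202.

Varga, R. S. (1959a). $p$-cyclic matrices: A generalization of the Young–Frankel successive overrelaxation scheme. *Pacific Journal of Mathematics*, 9(2):617–628.

Varga, R. S. (1959b). Orderings of the successive overrelaxation scheme. *Pacific Journal of Mathematics*, 9(3):925–939.

Wainwright, M. J. (2019). Stochastic approximation with cone-contractive operators: Sharp $\ell_\infty$-bounds for Q-learning. arXiv:1905.06265.

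Wang, S. (2026). Understanding the asymptotic transience of Q-learning via distributional expansion. arXiv:2611.14926.
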